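# Stability of the asymptotic center for damped convex oscillators: sharp thresholds and a logarithmic modulus in continuous and discrete time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the limit of the damped oscillator
$$\ddot u(t)+\gamma\dot u(t)+Au(t)=f(t)$$
depends on the integrable forcing $f$, where $A$ is $\alpha$-inverse strongly monotone on a real Hilbert space $H$. Djafari Rouhani and Rahimi Piranfar proved that bounded solutions converge weakly when $\alpha\gamma^2>1$. If $A$ is the gradient of a convex function with a minimizer, convergence holds for every $\gamma>0$. We show that for such gradients, when $\dim H\ge3$, the value $\alpha\gamma^2=1$ is nevertheless the exact threshold for Lipschitz stability of the limit. For solutions starting at rest within distance one of $A^{-1}(0)$, consider the largest displacement of the limit over all these potentials and all $\|f\|_{L^1}\le\gamma\delta$. It has order $\delta$ if $\alpha\gamma^2\ge1$, and exact order $1/\log(1/\delta)$ if $\alpha\gamma^2<1$. The upper bounds are uniform in time and independent of the dimension. Below the threshold we also construct a single potential on $\mathbb R^3$ for which the limit is not uniformly continuous on a ball of $L^1$. We prove the corresponding results for the inexact inertial proximal method in convex minimization, with constant step and constant inertia $\theta\in[0,1)$. There the threshold is $\theta=1/3$.

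**Keywords:** damped oscillator, inertial proximal method, asymptotic center, stability, convex interpolation

**MSC:** Primary 34G20, 47H05; Secondary 34D10, 65K05, 90C25

## 1 Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The norm of $f$ in $L^1(0,+\infty;H)$, or in $\ell^1(H)$, is written $\|f\|_1$. Given $\alpha>0$, an operator $A:H\to H$ is $\alpha$-inverse strongly monotone when
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in H).$$
By the Baillon–Haddad theorem, the gradient of a convex function has this property exactly when it is $1/\alpha$-Lipschitz. Let $\mathcal P_\alpha$ be the class of convex functions on $H$ that have such a gradient and attain their minimum. We refer to [1] for this theorem, for Opial's lemma and for Moreau envelopes.

We are concerned with the equation
$$\ddot u(t)+\gamma\dot u(t)+Au(t)=f(t),\qquad\gamma>0,\quad\|f\|_1<+\infty.\tag{1.1}$$
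For convex gradients with a zero, Alvarez [2] proved weak convergence for every $\gamma>0$ when $f=0$; see Haraux and Jendoubi [3] for integrable $f$. Attouch and Maingé [4] allowed inverse strongly monotone terms under the condition $\alpha\gamma^2>1$. Under the same condition, Djafari Rouhani and Rahimi Piranfar [5] proved that every bounded solution of (1.1) converges weakly to its asymptotic center, and that this point is a zero of $A$. The example in [4] showing that the damping condition is needed is the Yosida approximation of a rotation. It leaves open whether the condition has any significance for gradients.

The situation is similar for the inertial proximal method
$$u_{n+1}-u_n-\theta(u_n-u_{n-1})+\lambda Au_{n+1}\ni f_n,\qquad n\ge1.\tag{1.2}$$
If $A$ has a zero and $f_n=0$, it converges weakly for $0\le\theta<1/3$ when $A$ is maximal monotone (Alvarez and Attouch [6]), and for $0\le\theta<1$ when $A$ is a subdifferential [2]. In [5], summable inertial and error terms are removed by a perturbation principle of Brézis and Lions [7]. That principle rests on the fact that proximal steps do not amplify errors. We ask how far this stability extends, in both (1.1) and (1.2).

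Related questions have been studied in learning theory. Chen, Jin and Yu [8] proved stability bounds for momentum methods on quadratic functions. Attia and Koren [9] showed that nearby trajectories of Nesterov's method, whose inertia tends to $1$, can separate exponentially fast on a smooth convex function. Lei, Wang and Yuan [10] recently obtained stability upper bounds for stochastic momentum methods. In control theory it is known that the multipliers used to prove stability need not preserve incremental positivity [11]. We know of no earlier determination of the stability threshold for convex potentials with fixed damping, or of the modulus of continuity beyond it.

Section 2 treats (1.1) and Section 3 treats (1.2). The results concern the following quantities.

**Definition 1.1.** The asymptotic center [12] of a bounded curve $u$ is the minimizer of $q\mapsto\limsup_{t\to+\infty}\|u(t)-q\|^2$, and similarly for a sequence. If $u$ converges weakly, expanding the square shows that its asymptotic center is its weak limit.

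Let $p_f$ be the asymptotic center of the solution of (1.1) with $A=\nabla\phi$, $u(0)=u_0$ and $\dot u(0)=0$. We set
$$\omega(\delta)=\sup\big\{\|p_f-p_0\|:\ \phi\in\mathcal P_\alpha,\ \operatorname{dist}(u_0,A^{-1}(0))\le1,\ \|f\|_1\le\gamma\delta\big\}.$$
We define $\omega_{\rm d}(\delta)$ in the same way for (1.2), with $u_1=u_0$, $\|f\|_1\le\delta$ and $A=\partial\phi$. Here $\phi$ ranges over the proper lower semicontinuous convex functions with a minimizer.

For $\dim H\ge3$ and $0<\delta\le1/2$ we prove
$$\omega(\delta)\asymp\begin{cases}\delta,&\alpha\gamma^2\ge1,\\[2pt] \dfrac1{\log(1/\delta)},&\alpha\gamma^2<1,\end{cases}\qquad\quad
\omega_{\rm d}(\delta)\asymp\begin{cases}\delta,&0\le\theta\le1/3,\\[2pt] \dfrac1{\log(1/\delta)},&1/3<\theta<1.\end{cases}\tag{1.3}$$
The implied constants depend only on $\alpha\gamma^2$, respectively $\theta$. So beyond the thresholds of [5] and [6], locating the limit to accuracy $\varepsilon$ requires, in the worst case, a total error exponentially small in $1/\varepsilon$. Such an error also suffices.

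The Lipschitz cases of (1.3) are elementary. Our contribution is the two matching logarithmic bounds, together with the failure of uniform continuity in Theorems 2.6 and 3.4. The upper bounds compare each solution with the future of the other. The use of time-shifted inequalities goes back to Zames and Falb [13]. The lower bounds use Rockafellar's construction of convex functions [14] and smooth convex interpolation as in [15]. Rotating trajectories were interpolated in [16] to produce cycles of the heavy ball method. In our examples all solutions converge, and an extra coordinate makes a growing rotation compatible with convexity.

## 2 Forced oscillator with damping

Rescaling time replaces $(\gamma,\alpha,\dot u(0),\|f\|_1)$ by $(1,\alpha\gamma^2,\dot u(0)/\gamma,\|f\|_1/\gamma)$. We therefore take $\gamma=1$ in all lemmas, proofs and remarks of this section. We also use the *dilation*
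$$(\phi,u,f)\longmapsto\big(R^{-2}\phi(R\,\cdot),\ u/R,\ f/R\big),\qquad R>0,$$
which preserves (1.1) and $\mathcal P_\alpha$. Positive constants $c,C$ depend only on $\alpha\gamma^2$ and, in the examples, on the chosen growth rate. A tilde marks the objects attached to a second solution.

Put
$$L=\max\{1,1/\alpha\},\qquad\nu=\tfrac12\sqrt{2L-1},\qquad\sigma=\frac L{4\nu}-\frac12 .$$
Then $\sigma=0$ for $\alpha\ge1$, and $\sigma>0$ for $\alpha<1$.

**Lemma 2.1.** *Let $A$ be $\alpha$-inverse strongly monotone. For two solutions of (1.1), put $w=u-\tilde u$ and $V=\|\dot w+w/2\|^2+\nu^2\|w\|^2$. Then*
$$\sqrt{V(t)}\le e^{\sigma t}\big(\sqrt{V(0)}+\|f-\tilde f\|_1\big).$$

*Proof.* Inverse strong monotonicity gives $Au-A\tilde u=\frac L2w+r$ with $\|r\|\le\frac L2\|w\|$. For $P=\dot w+w/2$ we have $\dot P=-P/2-\nu^2w-r+f-\tilde f$. Hence
$$\dot V=-V+2\langle P,f-\tilde f-r\rangle\le2\sigma V+2\|f-\tilde f\|\sqrt V,$$
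and Gronwall's inequality applies. $\square$

The next lemma contains the known convergence result, along with the estimates we need.

**Lemma 2.2.** *If $A=\nabla\phi$ with $\phi\in\mathcal P_\alpha$, every solution of (1.1) converges weakly to a zero of $A$. If moreover $\operatorname{dist}(u(0),A^{-1}(0))+\|\dot u(0)\|\le1$ and $\|f\|_1\le1$, then for all $t\ge0$ and $T>0$,*
$$\|u(t)-u(0)\|+\|\dot u(t)\|\le C,\qquad\int_T^{+\infty}\|\dot u\|^2\le C\big(T^{-1}+\|f\|_1\big).\tag{2.1}$$

*Proof.* Assume $\min\phi=0$, let $u^*$ be a minimizer, and put
$$E=\phi(u)+\tfrac12\|\dot u\|^2,\qquad G=\phi(u)+\tfrac12\|u+\dot u-u^*\|^2.$$
The equation and convexity give
$$\dot E=-\|\dot u\|^2+\langle f,\dot u\rangle,\qquad\dot G\le-\phi(u)+\langle f,u+\dot u-u^*\rangle .$$
Thus $\dot E+\dot G\le-E+2\|f\|\sqrt{E+G}$. It follows that $E+G$ is bounded, that $E$ is integrable, and that $E$ and $G$ have limits. So $E\to0$, and $\|u(t)-u^*\|$ converges for every minimizer $u^*$. Opial's lemma gives weak convergence.

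For normalized data, take the minimizer nearest to $u(0)$. Then $E+G\le C$ and $\int_0^{+\infty}E\le C$. In particular $E\le C/T$ at some point of $[0,T]$. Integrating the identity for $\dot E$ from that point proves (2.1). $\square$

For $\alpha\gamma^2\ge1$, Lemma 2.1 gives $\omega(\delta)\le2\delta$, and $\phi=0$ gives $\omega(\delta)\ge\delta$. Below the threshold, the bound of Lemma 2.1 grows with time. The following theorem shows that convexity stops this growth.

**Theorem 2.3.** *Let $\alpha\gamma^2<1$, $\phi\in\mathcal P_\alpha$, $A=\nabla\phi$ and $0<\delta\le1/2$. Let $u,\tilde u$ be solutions of (1.1), each satisfying*
$$\operatorname{dist}(u(0),A^{-1}(0))+\|\dot u(0)\|/\gamma\le1,\qquad\|f\|_1\le\gamma\delta .$$
*Suppose that their initial positions differ by at most $\delta$, and their initial velocities by at most $\gamma\delta$. Then*
$$\sup_{t\ge0}\|u(t)-\tilde u(t)\|\le\frac C{\log(1/\delta)}.$$
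*In particular, $\omega(\delta)\le C/\log(1/\delta)$.*

*Proof.* Define the future average $\mathcal Mh(t)=\int_0^{+\infty}e^{-r}h(t+r)\,dr$, so that $(\mathcal Mh)'=\mathcal Mh-h$. Put $g=\nabla\phi(u)$, $v=u+\dot u$, and
$$U=\mathcal Mu,\quad a=\dot U=\mathcal M\dot u,\quad b=\dot a=a-\dot u,\quad\Phi=\mathcal M(\phi\circ u),\quad M=\mathcal M\|\dot u\|^2 .$$
Then
$$v=U-b,\qquad\dot v=f-g,\qquad\|a\|^2\le M,\qquad\Phi-\ddot\Phi=\phi(u)+\langle g,\dot u\rangle .$$
Also $\dot\Phi=\mathcal M\langle g,\dot u\rangle$. Substituting $g=f-\ddot u-\dot u$ and using (2.1), we obtain
$$-\dot\Phi=\tfrac32M-\tfrac12\|\dot u\|^2+O(\delta).\tag{2.2}$$

*Step 1: an almost decreasing quantity.* Average the inequality
$$\phi(\tilde u(t+r))\ge\phi(u(t))+\langle g(t),\tilde u(t+r)-u(t)\rangle$$
against $e^{-r}dr$. This gives $\tilde\Phi\ge\Phi-\ddot\Phi+\langle g,\tilde U-v\rangle$. Since $\|\tilde U-v\|\le C$ by (2.1),
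$$\langle\dot v,v-\tilde U\rangle-\ddot\Phi\le\tilde\Phi-\Phi+C\|f\|.$$
Add the same inequality with the two solutions interchanged. From $U=v+b$ and $\dot v=a-\dot b$ we have
$$\langle\dot v,v-\tilde U\rangle+\langle\dot{\tilde v},\tilde v-U\rangle=\frac d{dt}\Big(\tfrac12\|v-\tilde v\|^2+\langle b,\tilde b\rangle-\langle a,\tilde a\rangle\Big).$$
Therefore the function
$$\mathcal L=\tfrac12\|v-\tilde v\|^2+\langle b,\tilde b\rangle-\langle a,\tilde a\rangle-\dot\Phi-\dot{\tilde\Phi}$$
satisfies
$$\mathcal L(t)\le\mathcal L(s)+C\delta\qquad(t\ge s\ge0).\tag{2.3}$$

*Step 2: the speed becomes small and stays small.* Let $T\ge1$ and $\eta=T^{-2}+\delta$. We claim that
$$M(t)+\|\dot u(t)\|^2\le C\eta\qquad(t\ge2T).\tag{2.4}$$

Put $\ell=\int_t^{t+1}\|\dot u\|\le\sqrt{eM(t)}$. Since $\nabla\phi$ is $L$-Lipschitz, the equation gives
$$\|\dot u(t+r)-\dot u(t)+rg(t)\|\le\delta+(1+L)\ell\qquad(0\le r\le1).$$
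Integrate the vector on the left against $4-6r$ over $[0,1]$. This removes $g(t)$ and yields
$$\|\dot u(t)\|\le C\big(\sqrt{M(t)}+\delta\big).\tag{2.5}$$

Because $\int_T^{+\infty}M\le\int_T^{+\infty}\|\dot u\|^2$, estimate (2.1) provides $t_0\in[T,2T]$ with $M(t_0)\le C\eta$. Now take $\tilde u=u$ in Step 1. By (2.2), $\mathcal L=S+O(\delta)$, where
$$S=3M-2\langle a,\dot u\rangle .$$
So (2.3) and (2.5) give $S\le C\eta$ on $[t_0,+\infty)$. Next,
$$\frac d{dt}\|a\|^2=2\|a\|^2+S-3M\le S-\|a\|^2,$$
and hence $\|a\|^2\le C\eta$ on this interval. Finally,
$$3M=S+2\langle a,\dot u\rangle\le C\eta+C\sqrt\eta\,(\sqrt M+\delta).$$
Thus $M\le C\eta$ there, and (2.5) proves (2.4).

*Step 3: conclusion.* Apply (2.4) to both solutions. For $t\ge2T$ we get $|\mathcal L-\frac12\|v-\tilde v\|^2|\le C\eta$. By (2.3),
$$\|u(t)-\tilde u(t)\|\le\|v(2T)-\tilde v(2T)\|+C\sqrt\eta\qquad(t\ge2T).$$
Lemma 2.1 controls the interval $[0,2T]$. Altogether,
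$$\sup_{t\ge0}\|u(t)-\tilde u(t)\|\le C\big(\delta e^{2\sigma T}+T^{-1}+\sqrt\delta\big).$$
Choose $T=1+\log(1/\delta)/(4\sigma)$. The bound passes to the weak limits by weak lower semicontinuity of the norm. $\square$

We turn to the examples. The next lemma realizes two opposite planar curves by a convex gradient in three dimensions. Inverse strong monotonicity is required only between points with the same time parameter.

**Lemma 2.4.** *Let $\alpha,\beta>0$, let $J$ be an interval, and let $\emptyset\ne I\subset J$. Let $x,y:J\to\mathbb R^2$ and $z,q:J\to\mathbb R$ be locally Lipschitz, and put $\xi=x-\alpha y$, $\zeta=z-\alpha q$. Assume that*
$$\langle x,y\rangle\ge(\alpha+\beta)\|y\|^2\quad\text{on }I,\tag{2.6}$$
$$\dot q\ge\|\dot y\|+\|\dot\xi\|/\beta,\qquad\dot\zeta\ge\|\dot\xi\|\quad\text{a.e. on }J.\tag{2.7}$$
*Then there is a convex function $\phi$ on $\mathbb R^2\times\mathbb R$, even in its first variable and with $1/\alpha$-Lipschitz gradient, such that*
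$$\nabla\phi(\pm x(t),z(t))=(\pm y(t),q(t))\qquad(t\in I).$$
*If $\inf I=-\infty$ and $x,y,z,q\to0$ at $-\infty$, then $\phi$ can be chosen with $\nabla\phi=0$ on the cone $\mathcal K=\{(x',z'):z'\le-\|x'\|\}$.*

*Proof.* Put $X_\pm=(\pm\xi,\zeta)$ and $Y_\pm=(\pm y,q)$. Let $\Psi$ be a primitive of $\langle Y_+,\dot X_+\rangle$. For $s\in I$ define the affine functions
$$\ell_s^\pm(X)=\Psi(s)+\langle Y_\pm(s),X-X_\pm(s)\rangle .$$
By (2.7), $\langle\dot Y_+(r'),\dot X_+(r)\rangle\ge\|\dot\xi(r')\|\,\|\dot\xi(r)\|/\beta$. Hence, for either order of $s$ and $t$,
$$\Psi(t)-\ell_s^+(X_+(t))=\int_s^t\!\!\int_s^r\langle\dot Y_+(r'),\dot X_+(r)\rangle\,dr'\,dr\ge\frac{\|\xi(t)-\xi(s)\|^2}{2\beta}.$$
Replacing $X_+(t)$ by $X_-(t)$ adds $2\langle y(s),\xi(t)\rangle$ to the left side. By (2.6),
$$2\langle y(s),\xi(t)\rangle\ge2\beta\|y(s)\|^2-2\|y(s)\|\,\|\xi(t)-\xi(s)\|\ge-\frac{\|\xi(t)-\xi(s)\|^2}{2\beta}.$$
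By symmetry, all the functions $\ell_s^\pm$ are at most $\Psi(t)$ at both points $X_\pm(t)$.

So $\psi=\sup_{s\in I,\pm}\ell_s^\pm$ is proper, convex, lower semicontinuous and even in its first variable, and $Y_\pm(t)\in\partial\psi(X_\pm(t))$ for $t\in I$. Let $\phi$ be its Moreau envelope with parameter $\alpha$. Then $\nabla\phi$ is $1/\alpha$-Lipschitz, and $\nabla\phi(X+\alpha Y)=Y$ whenever $Y\in\partial\psi(X)$. This proves the first assertion.

Under the additional hypothesis, (2.7) gives $\|y\|\le q$ and $|\dot\Psi|\le2q\dot\zeta$, so we may take $\Psi(-\infty)=0$. Letting $s\to-\infty$ in the definition of $\psi$ gives $\psi\ge0$. Letting $t\to-\infty$ in $\ell_s^\pm(X_+(t))\le\Psi(t)$ gives $\ell_s^\pm(0)\le0$. Since $\|y\|\le q$, every $\ell_s^\pm$ is nonpositive on $\mathcal K$. Thus the points of $\mathcal K$ minimize $\psi$, and therefore $\phi$. $\square$

We can now show that Theorem 2.3 and the exponent of Lemma 2.1 are both optimal.

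**Theorem 2.5.** *Let $\alpha\gamma^2<1$ and $\dim H\ge3$.*

*(i) For $0<\delta\le1/2$ we have $\omega(\delta)\ge c/\log(1/\delta)$.*

*(ii) Let*
$$0<\sigma'<\frac\gamma2\left(\frac1{\sqrt{\alpha\gamma^2(2-\alpha\gamma^2)}}-1\right).$$
*There are $\phi\in\mathcal P_\alpha$ and two solutions $u_\pm$ of $\ddot u+\gamma\dot u+\nabla\phi(u)=0$ on $\mathbb R$, with bounded velocities and different limits at $+\infty$, such that $\|u_+-u_-\|$ and $\|\dot u_+-\dot u_-\|$ are positive constant multiples of $e^{\sigma't}$ for $t\le0$.*

*Proof.* It suffices to work in $\mathbb R^3=\mathbb C\times\mathbb R$ and compose the potential with an orthogonal projection. With $\gamma=1$, the condition in (ii) reads $0<\sigma'<\sigma$. For (i), take $\sigma'=\sigma/2$.

*The planar motion.* Since $\sigma'+\frac12<L/(4\nu)\le\nu$, there is $s\in\mathbb C$ with $\operatorname{Re}s=\sigma'$ and $|s+\frac12|=\nu$. For $\mu=-s(s+1)$ we have
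$$|\mu-L/2|=\big|(s+\tfrac12)^2+\nu^2\big|=2\nu(\sigma'+\tfrac12)<L/2 .$$
Consequently $\operatorname{Re}\mu=(\alpha+\beta)|\mu|^2$ for some $\beta>0$.

Let $\chi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[h,+\infty)$, and be affine on $[0,h]$. Define $x$ and $y$ by
$$\ddot x+\dot x+y=0,\qquad y=\chi\mu x,\qquad x(t)=e^{st}\quad(t\le0).$$
Then (2.6) holds on $\mathbb R$. At $+\infty$, $x$ tends to $x_\infty=x(h)+\dot x(h)$. This number tends to $1+s\ne0$ as $h\to0$, so we fix $h>0$ with $x_\infty\ne0$.

Let $\rho:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,+\infty)$. For $T\in[1,+\infty]$ put
$$x_T(t)=\rho(t+T)x(t),\qquad y_T(t)=\rho(t+T)y(t),$$
with no cutoff if $T=+\infty$. These curves satisfy (2.6) and vanish for $t\le-T$. With $\varepsilon=\min\{\sigma',\frac12\}$, we have, uniformly in $T$,
$$\|\dot x_T\|+\|\dot y_T\|\le Ce^{-\varepsilon|t|}.\tag{2.8}$$

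*The third coordinate.* For $K>0$ and $t\ge-T-1$, set
$$q_T(t)=-\frac K{1+e^{\varepsilon\max\{t,-T\}}},\qquad\dot z_T(t)=\int_{-T-1}^te^{r-t}|q_T(r)|\,dr,\qquad z_T(0)=0 .$$
Then $\ddot z_T+\dot z_T+q_T=0$ and $0\le\dot z_T\le2K\min\{1,e^{-\varepsilon t}\}$. For $t>-T$,
$$\tfrac14\varepsilon Ke^{-\varepsilon|t|}\le\dot q_T\le\varepsilon|q_T|,\qquad\dot z_T\ge(1-e^{-1})|q_T| .$$
Since $\alpha\varepsilon\le\frac12$, it follows that $\dot z_T-\alpha\dot q_T\ge\frac K{16}e^{-\varepsilon|t|}$ there. By (2.8), one sufficiently large $K$, independent of $T$, ensures (2.7) for $t>-T$. For $t<-T$, (2.7) is immediate.

Apply Lemma 2.4 with $I=J=\{t\in\mathbb R:t\ge-T-1\}$. The curves $u_\pm=(\pm x_T,z_T)$ solve (1.1) with the forcing
$$\pm(\ddot x_T+\dot x_T+y_T,\ 0).$$
They converge to points $p_\pm$ with first components $\pm x_\infty$. These points minimize $\phi$, because $y_T,q_T\to0$. For $T=+\infty$ the forcing vanishes, and (ii) follows.

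For finite $T$, the forcing is supported in $[-T,1-T]$ and has $L^1$ norm at most $Ce^{-\sigma'T}$. At time $-T-1$, the solution $u_+$ is at rest on the axis $\{0\}\times\mathbb R$. Its distance from $p_+$ is then at most $C_0T$, for a constant $C_0\ge1$. By symmetry and uniqueness, the unforced solution with the same initial data stays on the axis. Its limit is therefore at distance at least $|x_\infty|$ from $p_+$.

Translate time and dilate by $R=C_0T$. Take $T=C_1\log(1/\delta)$, with $C_1$ so large that $T\ge1$ and $Ce^{-\sigma'T}\le\delta$ for all $\delta\le1/2$. Then $\omega(\delta)\ge|x_\infty|/(C_0T)$, which proves (i). $\square$

Theorem 2.3 assumes that both forcing terms are small. If only their difference is small, no modulus of continuity exists, even for a fixed potential.

**Theorem 2.6.** *Let $\alpha\gamma^2<1$ and $\dim H\ge3$. There is $\phi\in\mathcal P_\alpha$ with $\nabla\phi(0)=0$ such that, for $u_0=0$, the map $f\mapsto p_f$ is not uniformly continuous on $\{\|f\|_1\le\gamma\}$.*

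*Proof.* Keep $s,\sigma',\mu,\beta,\rho$ from the preceding proof. On $I=J=(-\infty,0]$ take
$$x=e^{st},\qquad y=\mu x,\qquad q=Ke^{\sigma't},\qquad z=(1+\alpha)q .$$
For large $K$, Lemma 2.4 gives a potential $\phi$ whose gradient vanishes on $\mathcal K$. Since $\phi$ is even in its first variable, $\|\nabla_x\phi(x',z')\|\le L\|x'\|$ everywhere.

Extend $z$ smoothly to $\mathbb R$ so that $z=-(2+|s|)$ on $[h,+\infty)$. Continue $x$ by solving
$$\ddot x+\dot x+\nabla_x\phi(x,z(t))=0 .$$
By Gronwall's inequality we can fix $h>0$, independently of the extension of $z$, so that
$$|x(h)-1|+|\dot x(h)-s|<1 .$$
For $t\ge h$, the free motion $x(h)+(1-e^{h-t})\dot x(h)$ keeps $(x,z)$ in $\mathcal K$, so it is the solution. Its limit $x_\infty=x(h)+\dot x(h)$ is nonzero, because $|1+s|>1$.

By symmetry, both curves $u_\pm=(\pm x,z)$ solve (1.1) on $\mathbb R$ with the same forcing
$$f^*=\big(0,\ \ddot z+\dot z+\partial_z\phi(x,z)\big).$$
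This function is $O(e^{\sigma't})$ at $-\infty$ and vanishes for $t\ge h$.

For $T\ge1$, the curves $\rho(t+T)u_\pm(t)$ start at rest at the origin at time $-T$. Their forcing terms are $O(e^{-\sigma'T})$ on $[-T,1-T]$ and equal $f^*$ afterwards. So these terms are bounded in $L^1$, and their difference tends to zero in $L^1$ as $T\to+\infty$. The two limits remain $2|x_\infty|$ apart. A time translation and one fixed dilation finish the proof. $\square$

**Remark 2.7.** The map $f\mapsto p_f$ is still norm continuous. Indeed, let $f_k\to f$ in $L^1$ and choose a time after which the tail of $f$ is small. For large $k$, the tail of $f_k$ is small too, and the states at that time are close by Lemma 2.1. After a fixed dilation, Theorem 2.3 applies from that time on.

**Remark 2.8.** The potential in Theorem 2.5(i) depends on $\delta$. In infinite dimension, any positive modulus $\varpi(\delta)=o(1/\log(1/\delta))$ fails for one potential and one initial point. Choose $\delta_k\le2^{-k-1}$ with $\varpi(\delta_k)\log(1/\delta_k)\le4^{-k}$. Take the example for $\delta=2^k\delta_k$, dilate it by $2^k$, and translate it so that the minimizer nearest to the initial point is $0$ and the minimum value is $0$. The orthogonal sum of these potentials belongs to $\mathcal P_\alpha$. A forcing of norm at most $\delta_k$ in the $k$th summand moves the limit by at least $c\,2^k\varpi(\delta_k)$.

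## 3 Inertial proximal method with errors

In (1.2), the inertia $\theta\in[0,1)$ and the step $\lambda>0$ are constant. Replacing $A$ by $\lambda A$, we take $\lambda=1$. Constants now depend only on $\theta$, and $\Delta h_n=h_n-h_{n-1}$. The first lemma applies the Lyapunov inequality of [6] to the difference of two sequences.

**Lemma 3.1.** *Let $A$ be maximal monotone and $0\le\theta\le1/3$. Two solutions of (1.2) with the same $u_0,u_1$ satisfy $\sup_n\|u_n-\tilde u_n\|\le C\|f-\tilde f\|_1$.*

*Proof.* First consider one step with $f_n=\tilde f_n$. Put $w_n=u_n-\tilde u_n$ and $Y=w_n+\theta\Delta w_n$. Firm nonexpansiveness of the resolvent gives $\|w_{n+1}\|^2\le\|Y\|^2-\|w_{n+1}-Y\|^2$. Expanding and using Young's inequality,
$$\|w_{n+1}\|^2-\theta\|w_n\|^2+(1-\theta)\|\Delta w_{n+1}\|^2\le\|w_n\|^2-\theta\|w_{n-1}\|^2+2\theta\|\Delta w_n\|^2 .$$
The form $Q(a,b)=\|a\|^2-\theta\|b\|^2+(1-\theta)\|a-b\|^2$ is positive definite, since its matrix has determinant $1-3\theta+\theta^2>0$ and positive trace. As $2\theta\le1-\theta$, each step is nonexpansive on $H\times H$ for the norm $\sqrt Q$. Replacing $f_n$ by $\tilde f_n$ changes the result of that step by at most $C\|f_n-\tilde f_n\|$ in this norm. Summing these changes proves the lemma. $\square$

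From now on $A=\partial\phi$, where $\phi$ is proper, convex and lower semicontinuous, with $\min\phi=0$. Put
$$\tau=\frac\theta{1-\theta},\qquad d_n=\Delta u_n,\qquad v_n=u_n+\tau d_n,\qquad\phi_n=\phi(u_n).$$
Then (1.2) says that, for $n\ge2$,
$$g_n:=f_{n-1}-d_n+\theta d_{n-1}=f_{n-1}-(1-\theta)\Delta v_n\in\partial\phi(u_n).$$
By convexity,
$$\langle g_{n-1},d_n\rangle\le\Delta\phi_n\le\langle g_n,d_n\rangle\qquad(n\ge3).\tag{3.1}$$

**Lemma 3.2.** *If $0\le\theta<1$ and $\|f\|_1<+\infty$, then $u_n$ converges weakly to a minimizer of $\phi$. If moreover $\operatorname{dist}(u_1,A^{-1}(0))+\|d_1\|\le1$ and $\|f\|_1\le1$, then for all $n\ge1$ and all integers $T\ge2$,*
$$\|u_n-u_1\|+\|d_n\|\le C,\qquad\sum_{n>T}\|d_n\|^2\le C\big(T^{-1}+\|f\|_1\big).\tag{3.2}$$

*Proof.* For a minimizer $u^*$, put
$$E_n=\phi_n+\tfrac12\|d_n\|^2,\qquad G_n=\tau\phi_n+\tfrac{1-\theta}2\|v_n-u^*\|^2 .$$
For $n\ge3$, (3.1) and $\phi_n\le\langle g_n,u_n-u^*\rangle$ give
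$$\Delta E_n\le-\tfrac{1-\theta}2\|d_n\|^2+\|f_{n-1}\|\,\|d_n\|,\qquad\Delta G_n\le-\phi_n+\|f_{n-1}\|\,\|v_n-u^*\| .$$
Hence
$$\Delta(E_n+G_n)\le-(1-\theta)E_n+C\|f_{n-1}\|\sqrt{E_n+G_n}.$$
So $E_n+G_n$ is bounded, $E_n$ is summable, and $G_n$ converges. Opial's lemma gives weak convergence.

For normalized data, take the minimizer nearest to $u_1$. Nonexpansiveness of the resolvent and $\phi_2\le\langle g_2,u_2-u^*\rangle$ give $E_2+G_2\le C$. Thus $E_n+G_n\le C$ and $\sum_{n\ge2}E_n\le C$. Choose $m\in[2,T]$ with $E_m\le C/T$, and sum the inequality for $\Delta E_n$ over $n>m$. $\square$

Lemmas 3.1 and 3.2, together with the example $\phi=0$, show that $\omega_{\rm d}(\delta)\asymp\delta$ for $\theta\le1/3$. The following is the discrete counterpart of Theorem 2.3. It requires no smoothness of $\phi$.

**Theorem 3.3.** *Let $1/3<\theta<1$ and $0<\delta\le1/2$. Let $u_n,\tilde u_n$ solve (1.2) with $A=\partial\phi$, each satisfying*
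$$\operatorname{dist}(u_1,A^{-1}(0))+\|u_1-u_0\|\le1,\qquad\|f\|_1\le\delta .$$
*If $\|u_j-\tilde u_j\|\le\delta$ for $j=0,1$, then*
$$\sup_n\|u_n-\tilde u_n\|\le\frac C{\log(1/\delta)}.$$
*In particular, $\omega_{\rm d}(\delta)\le C/\log(1/\delta)$.*

*Proof.* Use the future average $(\mathcal Mh)_n=(1-\theta)\sum_{k\ge0}\theta^kh_{n+k}$. Put $\kappa=\theta/(1-\theta)^2$, $U=\mathcal Mu$, $\Phi=\mathcal M(\phi_n)$, and
$$a_n=U_{n+1}-U_n,\quad b_n=\Delta a_n,\quad P_n=\Phi_n-\Phi_{n+1},\quad M_n=(1-\theta)\sum_{k\ge0}\theta^k\|d_{n+k+1}\|^2 .$$
For $n\ge3$, the relation $(\mathcal Mh)_n=(1-\theta)h_n+\theta(\mathcal Mh)_{n+1}$ gives
$$v_n=U_n-\kappa b_n,\qquad b_n=(1-\theta)(a_n-d_n),\qquad\phi_n+\tau\Delta\phi_n=\Phi_n+\kappa\Delta P_n .$$
Also $\|a_n\|^2\le M_n$.

*Step 1.* Averaging the subgradient inequality gives $\tilde\Phi_n\ge\phi_n+\langle g_n,\tilde U_n-u_n\rangle$. With (3.1) and (3.2), this yields
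$$(1-\theta)\langle\Delta v_n,v_n-\tilde U_n\rangle+\kappa\Delta P_n\le\tilde\Phi_n-\Phi_n+C\|f_{n-1}\|.\tag{3.3}$$
Define
$$N_n=\kappa\|b_n\|^2-\|a_n\|^2,\qquad D_n=-2\kappa\langle\Delta v_n,b_n\rangle,\qquad S_n=N_n+\frac{2P_n}{1-\theta}.$$
Substituting $\Delta v_n=a_{n-1}-\kappa\Delta b_n$, we find
$$D_n=\kappa\Delta N_n+\kappa\|b_n\|^2+\kappa^2\|\Delta b_n\|^2,\tag{3.4}$$
$$\|\Delta v_n\|^2-D_n=\|a_{n-1}\|^2+\kappa\|b_n\|^2-\kappa\Delta\big(N_n+2\langle a_n,b_n\rangle\big).\tag{3.5}$$
Taking $\tilde u=u$ in (3.3) and using (3.4) gives
$$\Delta S_n+\|b_n\|^2\le C\|f_{n-1}\|.\tag{3.6}$$

Let a hat mark the quantities $v,a,b,N,D$ formed from the sequence $u-\tilde u$. Identities (3.4) and (3.5) are algebraic, so they hold for these quantities too. By polarization,
$$2\langle\Delta v_n,v_n-\tilde U_n\rangle+2\langle\Delta\tilde v_n,\tilde v_n-U_n\rangle=\Delta\|\hat v_n\|^2+\|\Delta\hat v_n\|^2-\hat D_n+D_n+\tilde D_n .$$
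Add (3.3) to its counterpart with the solutions interchanged. By (3.4) and (3.5), the sequence
$$\mathcal L_n=\|\hat v_n\|^2+\kappa\big(S_n+\tilde S_n-\hat N_n-2\langle\hat a_n,\hat b_n\rangle\big)$$
satisfies
$$\mathcal L_n\le\mathcal L_m+C\delta\qquad(n\ge m\ge3).\tag{3.7}$$

*Step 2.* The two inequalities in (3.1), together with $M_{n+1}\le M_n/\theta$, give
$$|S_n|\le C(M_{n-2}+\delta).\tag{3.8}$$
The right inequality in (3.1) also gives
$$P_n\ge(1-\tfrac\theta2)M_n-\tfrac\theta2M_{n-1}-C\delta .$$
Insert $M_{n-1}=(1-\theta)\|d_n\|^2+\theta M_n$ and $d_n=a_n-b_n/(1-\theta)$. We obtain
$$\begin{aligned}S_n&\ge(2+\theta)M_n-(1+\theta)\|a_n\|^2+2\tau\langle a_n,b_n\rangle-C\delta\\&\ge M_n-2\tau\sqrt{M_n}\,\|b_n\|-C\delta .\end{aligned}\tag{3.9}$$

Let $T\ge3$ be an integer and $\eta=T^{-2}+\delta$. Since $\sum_{n\ge T}M_n\le\sum_{n>T}\|d_n\|^2$, estimate (3.2) shows that $M_n\to0$, and that $M_m\le C\eta$ for some $m\in[T,2T]$. By (3.8), $S_{m+2}\le C\eta$ and $\liminf S_n\ge-C\delta$. Summing (3.6), we get $S_n\le C\eta$ and $\|b_n\|^2\le C\eta$ for $n\ge3T$. Then (3.9) gives $M_n\le C\eta$ for $n\ge3T$.

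*Step 3.* Apply Step 2 to both sequences. For $n\ge4T$, it gives $|\mathcal L_n-\|\hat v_n\|^2|\le C\eta$ and $\|d_n\|^2+\|\tilde d_n\|^2\le C\eta$. By (3.7),
$$\|u_n-\tilde u_n\|\le\|u_{4T}-\tilde u_{4T}\|+C\sqrt\eta\qquad(n\ge4T).$$
For $w_n=u_n-\tilde u_n$, nonexpansiveness of the resolvent gives $\|w_{n+1}\|\le2\|w_n\|+\|w_{n-1}\|+2\delta$. Hence $\|w_n\|\le3^n\delta$. The choice $T=3+\lfloor\log(1/\delta)/(8\log3)\rfloor$ completes the proof. $\square$

The matching examples again come from Lemma 2.4.

**Theorem 3.4.** *Let $1/3<\theta<1$ and $\dim H\ge3$.*

*(i) For $0<\delta\le1/2$ we have $\omega_{\rm d}(\delta)\ge c/\log(1/\delta)$.*

*(ii) There is a convex function $\phi$, minimized at $0$, for which the limit of (1.2) with $u_0=u_1=0$ is not uniformly continuous on $\{\|f\|_1\le1\}$.*

*In both assertions the potentials can be taken to have Lipschitz gradients.*

*Proof.* For $\varrho\in\mathbb C\setminus\{0\}$, put $\mu=-(1-\varrho^{-1})(1-\theta\varrho^{-1})$. If $\varrho=e^{it}$, then
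$$\operatorname{Re}\mu=(1-\cos t)(2\theta\cos t+\theta-1).$$
This is positive for small $t\ne0$, because $\theta>1/3$. By continuity, we can fix $\varrho$ with $|\varrho|>1$ and $\operatorname{Re}\mu>0$. Choose $\alpha,\beta>0$ with $\operatorname{Re}\mu=(\alpha+\beta)|\mu|^2$.

Let $x_n=\varrho^n$ and $y_n=\mu x_n$ for $n\le0$. For $n\ge1$, let $y_n=0$ and $\Delta x_n=\theta\Delta x_{n-1}$. Then (2.6) holds, and
$$\Delta x_n-\theta\Delta x_{n-1}+y_n=0\quad(n\in\mathbb Z),\qquad x_n\to x_\infty=1+\tau(1-\varrho^{-1})\ne0 .$$
Fix $\varepsilon>0$ with $e^\varepsilon<\min\{|\varrho|,1/\theta\}$ and $\alpha(e^\varepsilon-1)\le\frac12$. Then $|\Delta x_n|+|\Delta y_n|\le Ce^{-\varepsilon|n|}$.

(i) For an integer $T\ge1$, define
$$q_n=-\frac K{1+e^{\varepsilon n}},\qquad z_{-T-1}=z_{-T}=0,\qquad\Delta z_n=\theta\Delta z_{n-1}-q_n\quad(n>-T).$$
For $n>-T$ we have
$$cKe^{-\varepsilon|n|}\le\Delta q_n\le(e^\varepsilon-1)|q_n|,\qquad|q_n|\le\Delta z_n\le CK\min\{1,e^{-\varepsilon n}\}.$$
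In particular, $\Delta z_n-\alpha\Delta q_n\ge\frac K4e^{-\varepsilon|n|}$. For one large $K$, independent of $T$, the piecewise affine interpolants therefore satisfy (2.7) on $J=[1-T,+\infty)$. Apply Lemma 2.4 with $I=J\cap\mathbb Z$.

Set $u_{-T-1}=u_{-T}=0$ and $u_n=(x_n,z_n)$ for $n>-T$. This sequence solves (1.2) with errors only in its first two steps, of total size at most $C|\varrho|^{-T}$. It converges to a minimizer of norm at most $CT$ with first component $x_\infty$. The exact sequence with the same initial data stays on the axis $\{0\}\times\mathbb R$. Shift the indices, dilate by a constant multiple of $T$, and take $T=\lceil C_1\log(1/\delta)\rceil$ with $C_1$ large. This proves (i).

(ii) For $n\le0$, take instead $q_n=K|\varrho|^n$ and $z_n=(1+\alpha)q_n$. For large $K$, Lemma 2.4 applies on $J=(-\infty,0]$ with $I=J\cap\mathbb Z$, and the resulting gradient vanishes on $\mathcal K$. For $n\ge1$, put $z_n=-\sup_k|x_k|$, so that $(\pm x_n,z_n)\in\mathcal K$.

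Both sequences $(\pm x_n,z_n)$ solve (1.2) on $\mathbb Z$ with the same errors, which lie in the third coordinate. These errors decay geometrically at $-\infty$ and vanish for large $n$. Replace the terms with $n\le-T$ by $0$. The two resulting sequences of errors are bounded in $\ell^1$ and differ by $O(|\varrho|^{-T})$, while the limits remain $2|x_\infty|$ apart. A shift of indices and one fixed dilation prove (ii). $\square$

## 4 Conclusions

For convex potentials, the conditions $\alpha\gamma^2>1$ and $\theta<1/3$ are not needed for convergence. In dimension at least three, we showed that these ranges, with their endpoints included, are exactly those in which the asymptotic center is Lipschitz in the perturbation, uniformly over the potentials. Outside them, the worst-case modulus at zero forcing has exact order $1/\log(1/\delta)$, and uniform continuity on bounded sets of forcing terms can fail for a single potential. Our examples do not cover dimensions one and two, where the thresholds may differ. The best constants in (1.3), and the case of variable damping or step sizes, remain to be determined.
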